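\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bc}{\mathfrak{B}}
\newcommand{\AVG}{\operatorname{AVG}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\LL}[1]{\left\|#1\right\|_{L^2}}

\begin{document}
\title{The Bit Complexity of Distributed Stochastic Compositional Optimization Problems with Aggregative Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We determine how many bits a network must exchange to find an $\varepsilon$-stationary point of a composition $f\circ g$, where $g:\R^d\to\R^p$ and $f:\R^p\to\R$ are averages of the private expectation functions of $n$ agents. On every fixed strongly connected network the answer is, up to constant factors,
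\[
\frac{d}{\varepsilon^{2}}+p\,\min\left\{\frac1{\varepsilon^{2}},\frac{\sqrt d}{\varepsilon^{3/2}}\right\},
\]
provided that $d$ is at least a constant times $\log(1/\varepsilon)\log((d+p)/\varepsilon)$. Thus the cost of the inner dimension $p$ changes its order at $d=1/\varepsilon$. The upper bound holds in all dimensions. It comes from a method that communicates gradients, inner values and Jacobians on three different time scales. This method also replaces the rate $\mathcal O(K^{-1/2})$ of Zhao and Liu by $\mathcal O((nK)^{-2/3}+D/K)$, where $D$ is the diameter of the network. The lower bound holds for all randomized protocols, even if every agent knows its own functions exactly and has unlimited computing power. On rings the two bounds also agree in $n$, up to a factor $\log n$.

\section{Introduction}

Compositional objectives often have an inner function whose range is much larger than the decision space. In the policy evaluation example of \cite{ZL}, the decision variable has one coordinate per feature, whereas the inner function has a further coordinate for every state. We study the problem of Zhao and Liu \cite{ZL},
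\begin{equation}\label{model}
\min_{x\in\R^d} h(x):=\frac1n\sum_{i=1}^n f_i\Big(\frac1n\sum_{j=1}^n g_j(x)\Big),
\end{equation}
in which only agent $j$ can sample $g_j(x)=\E[G_j(x;\phi_j)]\in\R^p$ and $f_j(y)=\E[F_j(y;\zeta_j)]\in\R$. Every agent must output an $\varepsilon$-stationary point, that is, a point $\hat x$ with $\E\|\nabla h(\hat x)\|^2\le\varepsilon^2$.

The main theorem of \cite{ZL} bounds the mean squared gradient over $K$ iterations of the D-ASCGD method by $\mathcal O(K^{-1/2})$. An iteration sends a $d\times p$ matrix, so the resulting bound is $\mathcal O(dp\,\varepsilon^{-4})$ real numbers per edge. A compressed variant has the same rate, with constants that depend on the compressors. Chen et al.\ \cite{CHMB} avoid full Jacobians and use $\tilde{\mathcal O}(\varepsilon^{-4})$ samples. With a central server, Tarzanagh et al.\ \cite{FedMSA} obtain $\mathcal O(\varepsilon^{-3})$ samples, linear speedup and $\mathcal O(\varepsilon^{-2})$ communication rounds. Their rounds exchange vectors in both $\R^d$ and $\R^p$. This gives $\mathcal O((d+p)\varepsilon^{-2})$ real numbers per agent, the smallest worst-case count that we know of in the literature on (\ref{model}).

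Lower bounds on bits go back to Tsitsiklis and Luo \cite{TL} for convex problems. Korhonen and Alistarh \cite{KA} treat many agents, and also global nonconvex minimization. The lower bounds for stationary points in \cite{He,Tyurin} restrict the updates or the compressors that a method may use, and they do not involve an inner function.

We show that the communication cost of (\ref{model}) is governed by
\begin{equation}\label{Bdef}
\Bc(d,p,\varepsilon):=\frac{d}{\varepsilon^{2}}+p\,\min\left\{\frac1{\varepsilon^{2}},\frac{\sqrt d}{\varepsilon^{3/2}}\right\}.
\end{equation}
Theorem \ref{thm:upper} analyzes a lazy aggregative stochastic compositional gradient descent method (L-ASCGD). It has the rate $\mathcal O((nK)^{-2/3}+D/K)$ and sends $\mathcal O(\Bc\log n)$ bits over each of at most $2(n-1)$ edges. Theorem \ref{thm:lower} shows that every protocol needs $\Omega(\Bc)$ bits on any fixed network, and $\Omega(n\Bc)$ bits on a ring. The order $(nK)^{-2/3}$ already appears in \cite{FedMSA}; our main contribution is the second term of (\ref{Bdef}), as both an upper and a lower bound. For example, if $d=\varepsilon^{-1/2}$ and $p=\varepsilon^{-1}$, the bounds of \cite{ZL} and \cite{FedMSA} are of order $\varepsilon^{-11/2}$ and $\varepsilon^{-3}$ real numbers. The optimal cost is $\Theta(\varepsilon^{-11/4})$ bits.

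Several ingredients are borrowed. As in \cite{ZL}, we use hybrid variance reduction \cite{STORM} and compress differences \cite{DIANA,LEAD}. Reusing a matrix $d$ times to obtain a factor $\sqrt d$ is the idea of the lazy Hessian method of Doikov, Chayti and Jaggi \cite{DCJ}. The lower bound hides a path in two parties' functions, as Babichenko, Dobzinski and Nisan \cite{BDN} do for discrete local search; see \cite{HY} for continuous embeddings of paths. It also uses the rescaling of chain functions from \cite{CDHS}, the direct-sum argument of information complexity \cite{BBCR}, and a randomly self-reducible encoding of the AND function in the spirit of \cite{GP}.

Section \ref{sec:method} gives the method and the assumptions, Section \ref{sec:analysis} analyzes the method, and Section \ref{sec:lower} proves the lower bound. The lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, $\LL{Z}=(\E\|Z\|^2)^{1/2}$, and $[m]=\{1,\dots,m\}$. Logarithms are to base $2$. Jacobians $\nabla g_j(x)$ are $d\times p$ matrices. The network is a directed graph $\mathcal G$ on $[n]$, $n\ge2$, with diameter $D$. For $S\subseteq[n]$ put $g_S=\frac1n\sum_{j\in S}g_j$ and $f_S=\frac1n\sum_{j\in S}f_j$. With $g=g_{[n]}$ and $f=f_{[n]}$ we have $\nabla h(x)=\nabla g(x)\nabla f(g(x))$.

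\section{L-ASCGD method}\label{sec:method}

The agents share an old estimate $J$ of $\nabla g$ and an old estimate $v$ of $\nabla f(g(\cdot))$. If $v^*=\nabla f(g(x))$, then for every $y$,
\begin{equation}\label{identity}
\nabla g(x)v+J\big(\nabla f(y)-v\big)-\nabla h(x)
=\big(\nabla g(x)-J\big)(v-v^*)+J\big(\nabla f(y)-v^*\big).
\end{equation}
The estimate $\nabla g(x)v+J(\nabla f(y)-v)$ is an average of $d$-dimensional local vectors. The errors of $J$ and $v$ enter (\ref{identity}) only through their product. Moreover, $J$ predicts the change of $g$, so $y$ can be updated for a while without communication.

For $\varepsilon\in(0,1]$ set
\[
T=\lceil\varepsilon^{-2}\rceil,\qquad r=\min\{1,\sqrt{d\varepsilon}\},\qquad q=\lceil1/r\rceil,\qquad b=\lceil1/(n\varepsilon)\rceil .
\]
Vectors in $\R^d$ are sent at every step and vectors in $\R^p$ every $q$ steps. Jacobians are sent every $dq$ steps if $d\varepsilon<1$, and never otherwise. Since $\varepsilon\le r^2$,
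\begin{equation}\label{scales}
q\varepsilon\, r\le2\varepsilon,\qquad q\varepsilon\le2r,\qquad\text{and}\qquad r\le dq\varepsilon\le2r\ \text{ if }d\varepsilon<1 .
\end{equation}

\emph{Local estimates.} Let $b_0=\lceil1/(n\varepsilon^2)\rceil$. For $t\ge1$ let $b_t=qb$ if $q\mid t$, and $b_t=b$ otherwise. Agent $j$ \emph{tracks} a random map $\Phi_j$ along points $z_0,z_1,\dots$ by computing
\begin{equation}\label{storm}
W_{j,0}=\Phi_{j,0}(z_0),\qquad
W_{j,t}=(1-\varepsilon)\big(W_{j,t-1}-\Phi_{j,t}(z_{t-1})\big)+\Phi_{j,t}(z_t).
\end{equation}
Here $\Phi_{j,t}$ is the average of $\Phi_j$ over $b_t$ fresh samples, drawn after $z_t$ is known.

\emph{Encoding.} In a normed space of dimension $N$, fix a maximal set of points with pairwise distances greater than $\delta'$. Every vector is within $\delta'$ of this set. By comparing volumes, at most $(1+2a/\delta')^N$ of its points have norm at most $a$. Number the points by increasing norm and use a prefix code of length at most $1+2\log i$ for the $i$th point. If a sender and a receiver share a \emph{reference} $z^\circ$, the sender can encode $z-z^\circ$ with at most
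\begin{equation}\label{code}
1+2N\log\big(3+2\|z-z^\circ\|/\delta'\big)
\end{equation}
bits. Both then hold the same \emph{copy} of $z$, with error at most $\delta'$. For matrices we use the operator norm.

\emph{Averaging.} Fix shortest-path trees directed to and from agent $1$. The procedure $\AVG(w_j;\delta)$ uses the encoding with $\delta'=\delta/n$. Agent $j$ adds $w_j/n$ to the copies received from its children and sends the sum to its parent. Agent $1$ encodes its sum once, and this message is forwarded to everybody. All agents thus obtain the same result, within $\delta$ of $\frac1n\sum_jw_j$, after at most $2D$ rounds.

The reference on an edge is the previous copy of the same quantity on that edge, and is zero at the first call. There is one exception. For inner values at a step $t>0$, we add $J_e^\intercal(x_t-x_{t-q})$ to this reference, where $J_e$ is the latest Jacobian copy on the edge $e$ (zero if $d\varepsilon\ge1$).

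Let $\clip(z)=z/\max\{1,\|z\|/\Lambda\}$, with $\Lambda$ from Assumption \ref{ass:obj} below.

\begin{algorithm}[H]
\caption{Lazy Aggregative Stochastic Compositional Gradient Descent (L-ASCGD)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon\in(0,1]$; $x_0=0$ and $J_{-1}=0$ at every agent.
\FOR{$t=0,\dots,T-1$, at all agents $j$ in parallel}
\STATE If $d\varepsilon<1$ and $dq\mid t$, average $b$ fresh samples of $\nabla G_j(x_t;\cdot)$ to get $J_{j,t}$, and set $J_t=\clip(\AVG(J_{j,t};r))$. Otherwise set $J_t=J_{t-1}$.
\STATE Track $G_j(x;\cdot)$ along $x_t$ to get $W^1_{j,t}$.
\STATE If $q\mid t$, set $y_t=\AVG(W^1_{j,t};\varepsilon)$. Otherwise set $y_t=y_{t-1}+J_t^\intercal(x_t-x_{t-1})$.
\STATE Track $\nabla F_j(y;\cdot)$ along $y_t$ to get $W^2_{j,t}$.
\STATE If $q\mid t$, set $v_t=\clip(\AVG(W^2_{j,t};q\varepsilon))$. Otherwise set $v_t=v_{t-1}$.
\STATE Track $\nabla G_j(x;\cdot)v$ along $(x_t,v_t)$ to get $W^3_{j,t}$.
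\STATE $u_t=\AVG\big(W^3_{j,t}+J_t(W^2_{j,t}-v_t);\varepsilon\big)$.
\STATE $x_{t+1}=x_t-\varepsilon u_t/\|u_t\|$, with $x_{t+1}=x_t$ if $u_t=0$.
\ENDFOR
\STATE Agent $1$ draws $\tau$ uniformly from the $\lceil T/2\rceil$ indices with the smallest $\|u_t\|$ and broadcasts it. Every agent outputs $\hat x=x_\tau$.
\end{algorithmic}
\end{algorithm}

Unlike D-ASCGD, the method uses spanning trees and minibatches, and it outputs a selected iterate. We charge for the trees and the batches in the running time. In one \emph{round}, an agent may draw one sample, evaluate it at two points, and send one message on each outgoing edge. A round therefore allows the sampling and communication of one iteration of D-ASCGD.

\begin{ass}[Objective function]\label{ass:obj}{\rm
The maps $G_j(\cdot;\phi_j)$ and $F_j(\cdot;\zeta_j)$ are continuously differentiable, and all samples are independent. There is $\Lambda\ge1$ such that for all $j,x,x',y,y'$:
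\begin{itemize}
\item[(a)] $\LL{\nabla G_j(x;\phi_j)-\nabla G_j(x';\phi_j)}\le\Lambda\|x-x'\|$ and\\ $\LL{\nabla F_j(y;\zeta_j)-\nabla F_j(y';\zeta_j)}\le\Lambda\|y-y'\|$;
\item[(b)] $G_j$, $\nabla G_j$ and $\nabla F_j$ are unbiased for $g_j$, $\nabla g_j$ and $\nabla f_j$;
\item[(c)] $\LL{\nabla G_j(x;\phi_j)}\le\Lambda$ and $\LL{\nabla F_j(y;\zeta_j)}\le\Lambda$;
\item[(d)] $\LL{G_j(x;\phi_j)-g_j(x)}\le\Lambda$;
\item[(e)] $h(0)-\inf h\le\Lambda$ and $\|g_j(0)\|\le\Lambda$.
\end{itemize}}
\end{ass}
Conditions (a)--(d) follow from Assumption 1 of \cite{ZL}, which requires smoothness of every sample. Condition (e) holds for some $\Lambda$ whenever $h$ is bounded below.

\begin{ass}[Network]\label{ass:net}{\rm $\mathcal G$ is strongly connected.}\end{ass}

\section{Convergence analysis for L-ASCGD}\label{sec:analysis}

In this section Assumptions \ref{ass:obj} and \ref{ass:net} are in force, and $C$ denotes constants that depend only on $\Lambda$. We begin with the local estimates.

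\begin{lem}\label{lem:track}
Let $\bar\Phi_j(z)=\E\Phi_j(z)$. Suppose that $\LL{\Phi_j(z)-\bar\Phi_j(z)}\le C$ and $\LL{\Phi_j(z)-\Phi_j(z')}\le C\|z-z'\|$ on a fixed set containing all $z_t$. Suppose also that $\LL{z_t-z_{t-1}}\le C\varepsilon b_t/b$ for $t\ge1$. Then for every $S\subseteq[n]$ and every $t$, the estimates (\ref{storm}) satisfy
\[
\Big\|\frac1n\sum_{j\in S}\big(W_{j,t}-\bar\Phi_j(z_t)\big)\Big\|_{L^2}\le C\varepsilon .
\]
\end{lem}

Although $J_t$ and $v_t$ may be much less accurate than $\varepsilon$, the inner value and the search direction keep that accuracy.

\begin{lem}\label{lem:error}
Lemma \ref{lem:track} applies to $W^1$, $W^2$ and $W^3$. For every $t$,
\begin{gather*}
\LL{J_t-\nabla g(x_t)}\le Cr,\qquad \LL{y_t-g(x_t)}\le C\varepsilon,\\
\LL{v_t-\nabla f(g(x_t))}\le Cq\varepsilon,\qquad \LL{u_t-\nabla h(x_t)}\le C\varepsilon .
\end{gather*}
\end{lem}

\begin{lem}\label{lem:bits}
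The calls to $\AVG$ send at most $C\,T(d+pr)\log(2n)$ bits in expectation over each tree edge.
\end{lem}

These lemmas give the rate and the communication cost together.

\begin{thm}\label{thm:upper}
Under Assumptions \ref{ass:obj} and \ref{ass:net}, for all $d,p\ge1$ and $\varepsilon\in(0,1]$, the common output of L-ASCGD satisfies $\E\|\nabla h(\hat x)\|^2\le C\varepsilon^2$. The method takes at most
\[
C\left(\frac1{n\varepsilon^3}+\frac D{\varepsilon^2}\right)
\]
rounds. It uses at most $2(n-1)$ edges, and each carries at most $C\,\Bc(d,p,\varepsilon)\log(2n)$ bits in expectation.
\end{thm}

\begin{proof}
By (a)--(c), $\nabla h$ is $(\Lambda^3+\Lambda^2)$-Lipschitz. Put $e_t=\|u_t-\nabla h(x_t)\|$. Then
\[
h(x_{t+1})\le h(x_t)-\varepsilon\|u_t\|+\varepsilon e_t+C\varepsilon^2 .
\]
Sum over $t$ and use (e) and $T\ge\varepsilon^{-2}$. On every sample path,
\[
\frac1T\sum_t\|u_t\|\le C\varepsilon+\frac1T\sum_te_t .
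\]
At least $T/2$ of the numbers $\|u_t\|$ are at least $\|u_\tau\|$, so $\|u_\tau\|$ is at most twice their mean. Given the path, $\tau$ takes each value with probability at most $2/T$. Hence, by Lemma \ref{lem:error},
\[
\E\|\nabla h(x_\tau)\|^2\le2\E\|u_\tau\|^2+2\E e_\tau^2\le C\varepsilon^2+\frac CT\sum_t\E e_t^2\le C\varepsilon^2 .
\]

Each agent draws at most $3b_0+7Tb\le C(\varepsilon^{-2}+n^{-1}\varepsilon^{-3})$ samples. There are at most $4T$ calls to $\AVG$, each taking at most $2D$ rounds, and one final broadcast. This proves the bound on rounds. The bound on bits follows from Lemma \ref{lem:bits}, because $T(d+pr)\le2\Bc(d,p,\varepsilon)$ and $\tau$ takes only $\mathcal O(\log(2T))$ bits.
\end{proof}

Given $K$ rounds, choose $\varepsilon^2$ to be a large constant times $(nK)^{-2/3}+D/K$. If this exceeds $1$, output $0$, where $\|\nabla h\|\le\Lambda^2$. In either case,
\begin{equation}\label{rate}
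\E\|\nabla h(\hat x)\|^2=\mathcal O\left((nK)^{-2/3}+\frac DK\right),
\end{equation}
with a constant independent of $n$, $d$ and $p$. To compare the network terms, let $\mathbf W$ be the weight matrix of \cite{ZL} and $\rho=\|\mathbf W-\mathbf 1\mathbf 1^\intercal/n\|<1$. All entries of $\mathbf W^k$ are at least $1/n-\rho^k$, so $D\le1+\ln n/(1-\rho)$.

\section{Optimality of the communication cost}\label{sec:lower}

We use the usual message-passing model. Agents may compute without restriction, use shared random bits, send nonempty self-delimiting bit strings along outgoing edges, and wait for messages. They have no clock, and the guarantees of a protocol must hold for every order of delivery. Thus silence carries no information. L-ASCGD is a protocol of this kind. For the lower bound there is no sampling noise, and agent $j$ is given all of $f_j$ and $g_j$.

Let $\sep(\mathcal G)$ be the largest distance, ignoring edge directions, between two sets of at least $n/3$ agents each. It is always at least $1$, and it is $\Omega(n)$ for rings and paths. In this section all constants are absolute.

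We reduce from the following two-party \emph{chain problem} with integer parameters $T,B,M$. Alice has \emph{keys} $A_1,\dots,A_T\in[M]$, and Bob has \emph{tables} $Y_1,\dots,Y_T:[M]\to\{0,1\}^B$. These determine the \emph{labels}
\[
\pi_0=0,\qquad \pi_t=\pi_{t-1}\oplus Y_t(A_t).
\]
Alice and Bob also have colorings $\alpha$ and $\beta$, respectively, from $[T]\times\{0,1\}^B$ to $[3]$. They are promised that
\begin{equation}\label{promise}
\alpha(t,w)=\beta(t,w)\quad\Longleftrightarrow\quad w=\pi_t .
\end{equation}
They must announce $\pi_T$. The colors will let a smooth function recognize a correct label without recomputing the chain. The next lemma shows that they do not provide a shortcut.

\begin{lem}\label{lem:chain}
There is $c_0>0$ such that, if $2^B\ge T\log M$ and $1\le B\le c_0\log M$, then every public-coin protocol for the chain problem with error at most $1/10$ uses more than $c_0T\log M$ bits in the worst case.
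\end{lem}

We now build a function whose stationary points reveal $\pi_T$. It has three groups of variables. The variable $x$ is a binary counter that stores labels, $z$ is a clock that follows the counter, and $y$ displays Alice's key for the current time. Bob's function reads the current label and the key, and pushes the counter toward the next label.

\emph{Smooth building blocks.} Let $T=2^L-1$, let $m\ge1$ be an integer, and let $\theta\ge100$. Put $s_k=\theta2^{3k/4}$ and $\nu(a)=\sqrt{1+\|a\|^2}$. Fix a nondecreasing $C^\infty$ function $\gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\begin{gather*}
\rho_k(a)=\int_{-\infty}^a\gamma(s)\gamma(2s_k+1-s)\,ds,\qquad
\psi(a)=\int_{-\infty}^a\gamma(s+2)\gamma(11-s)\,ds,\\
\chi(y)=\gamma\big((0.36-\|y\|^2)/0.11\big).
\end{gather*}
Then $0\le\rho_k\le3s_k$ and $0\le\psi\le13$, and both derivatives lie in $[0,1]$. Moreover $\rho_k'=1$ on $[1,2s_k]$ and $\psi'=1$ on $[-1,10]$. The function $\chi$ equals $1$ for $\|y\|\le0.5$ and $0$ for $\|y\|\ge0.6$.

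By Hoeffding's inequality and a union bound, $\{\pm N^{-1/2}\}^N$ contains $\lfloor e^{N/400}\rfloor$ unit vectors whose pairwise inner products are at most $0.1$ in absolute value. We call such vectors a \emph{code}.

\emph{The clock and the keys.} Take a code $U_1,\dots,U_M$ in $\R^Q$, where $Q\ge m$ and $M=\lfloor e^{Q/400}\rfloor$. Let $O_1,\dots,O_T$ be diagonal sign matrices known to both parties, and put $U_{t,A}=O_tU_A$. Let $i(t)\in[m]$ be the residue of $t$ modulo $m$. The clock is $z=(z_0,z')\in\R\times\R^m$, and its position at time $t$ is $\bar z_t=\theta\,(t,\mathbf e_{i(t)})$, where $\mathbf e_i$ is a coordinate vector. Alice's key map is
\begin{equation}\label{keymap}
\Psi(z)=\chi\Big(\frac{z'}{2m\theta}\Big)\sum_{t=1}^T\frac{z'_{i(t)}}\theta\,
\chi\Big(\frac{2(z_0-\theta t)}{m\theta}\Big)\,U_{t,A_t}.
\end{equation}
A coordinate of $z'$ is used only once in $m$ steps, so its Jacobian column has $m$ steps in which to turn toward a new key. This is the source of the factor $\sqrt d$ in the lower bound.

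Call the keys \emph{regular} if any at most $m$ consecutive vectors $U_{t,A_t}$ form a matrix of norm at most $C_0$. A $Q\times m$ matrix of independent uniform signs has norm at most $C(\sqrt Q+\sqrt m+s)$ with probability at least $1-2e^{-s^2}$ \cite[Theorem 4.4.5]{V}. We can therefore fix $C_0$ so that, for independent uniform $O_t$, any given keys are regular with probability at least $1-2Te^{-Q}$.

\emph{The counter.} Arrange $1,\dots,T$ as the nodes of the complete binary search tree. The height $k(t)\in\{0,\dots,L-1\}$ of node $t$ is the exponent of $2$ in $t$. Attach leaves $1,\dots,T+1$, so that a node $t$ of height $0$ has leaf $t$ on its left and leaf $t+1$ on its right. The path to leaf $t$ turns right at node $t-1$ if $t>1$, and turns left at node $t$ if $t\le T$.

A \emph{symbol} is a triple $\sigma=(t,w,c)\in[T]\times\{0,1\}^B\times[3]$. Give the symbols distinct vectors $u_\sigma$ of a code of dimension $\mathcal O(L+B)$. The variable $x=(x^0,\dots,x^{L-1})$ has one block of this dimension for each height. Put
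\[
\xi_\sigma(x)=100\langle u_\sigma,x^{k(t)}\rangle-99\,\nu(x^{k(t)}).
\]
If $\xi_\sigma\ge0$, then $\langle u_\sigma,x^{k(t)}\rangle\ge0.99\,\nu(x^{k(t)})$. Since $\|u_\sigma+u_{\sigma'}\|\le\sqrt{2.2}$ for $\sigma\ne\sigma'$,
\begin{equation}\label{disjoint}
\text{at every point, at most one symbol of each height has }\xi_\sigma\ge0 .
\end{equation}
Call $(t,w,c)$ \emph{forbidden} if $c\ne\alpha(t,w)$. Alice penalizes these symbols through
\[
E(x)=\sum_{\sigma=(t,w,c)\text{ forbidden}}\Big[2\rho_{k(t)}(\xi_\sigma)+30\,\theta2^{k(t)}\gamma\big(\xi_\sigma/s_{k(t)}-1\big)\Big].
\]
For Bob's symbol $(t,w,\beta(t,w))$ we write simply $u_{t,w}$ and $\xi_{t,w}$. For a node $t$ of height $k$ he defines
\[
R_t=\sum_w\rho_k(\xi_{t,w}),\qquad \Gamma_t=\sum_w\gamma(\xi_{t,w}/s_k-1)\in[0,1],\qquad I_{t,w}=\gamma(\xi_{t,w}).
\]
Let $I_{0,w}$ be $1$ for $w=0$ and $0$ otherwise. The value of leaf $t$ is
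\begin{equation}\label{leaf}
P_t=2\theta t-\nu(z-\bar z_t)+\sum_{w,A}I_{t-1,w}\;\chi(y-U_{t,A})\;\psi\big(\langle u_{t,\,w\oplus Y_t(A)},x^{k(t)}\rangle\big),
\end{equation}
where the sum is omitted for $t=T+1$. Let $a_0=0$ and $a_{k+1}=2a_k+3s_k$. A node $t$ of height $k$ whose children have values $V_{\rm left}$ and $V_{\rm right}$ has value
\begin{equation}\label{node}
V_t=R_t+(1-\Gamma_t)V_{\rm left}+\Gamma_t\,(V_{\rm right}+a_k).
\end{equation}
Put $\Delta_t=V_{\rm right}+a_k-V_{\rm left}$. Bob's function is
\[
H(x,z,y)=\frac12\sum_{k=0}^{L-1}\nu(x^k)-V_{\rm root}.
\]
Alice can form $E$ and $\Psi$, and Bob can form $H$, without communication.

\begin{lem}\label{lem:regular}
For all inputs, the following bounds hold at every point.
\begin{itemize}
\item[(a)] $0\le\Delta_t\le30\,\theta2^{k(t)}$.
\item[(b)] The gradients of $E$ and $H$ have norm at most $CT^{1/4}$, their Hessians have norm at most $C$, and $\|\nabla_yH\|\le C$. Moreover $E\ge E(0)=0$ and $H(0)-\inf H\le C\theta T$.
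\item[(c)] $\Psi(0)=0$ and $\Psi(\bar z_t)=U_{t,A_t}$ for $t\in[T]$. If the keys are regular, then $\|\nabla\Psi\|\le C/\theta$ and $\|\nabla^2\Psi\|\le C/(m\theta^2)$.
\end{itemize}
\end{lem}

The key can reach Bob's function through a composition or through a penalty:
\[
h_1(x,z)=E(x)+H(x,z,\Psi(z)),\qquad
h_2(x,z,y)=E(x)+C_1\nu(y-\Psi(z))+H(x,z,y).
\]

\begin{lem}\label{lem:stationary}
There are constants $C_1$ and $\theta_0\ge100$ with the following property. Suppose that $\theta\ge\theta_0$, that (\ref{promise}) holds and that the keys are regular. At any point where $\|\nabla h_1\|\le10^{-3}$ or $\|\nabla h_2\|\le10^{-3}$, we have $\xi_{T,\pi_T}>0$. By (\ref{disjoint}), $\pi_T$ can then be read from $x$ alone.
\end{lem}

It remains to rescale these functions and place them on the network.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $\mathcal G$ satisfy Assumption \ref{ass:net}, let $0<\varepsilon\le c$ and $p\ge1$, and suppose that
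\begin{equation}\label{dim}
d\ge C\log(1/\varepsilon)\,\log\big((d+p)/\varepsilon\big).
\end{equation}
Consider a protocol that gives every agent an $\varepsilon$-stationary point on every noiseless instance satisfying Assumption \ref{ass:obj} with $\Lambda=1$. On some such instance, the expected total number of bits that it sends is at least
\[
c\,\frac{\sep(\mathcal G)}{\log(2n)}\,\Bc(d,p,\varepsilon).
\]
On a ring or a path, the bound is $c\,n\,\Bc(d,p,\varepsilon)$.
\end{thm}

\begin{proof}
Let $S_A$ and $S_B$ be sets of at least $n/3$ agents at distance $\sep(\mathcal G)$. To \emph{give} a function to a set $S$ means that each of its members receives $n/|S|\le3$ times that function. Functions that are not specified are zero. Let $\eta>0$ be a small absolute constant and $\lambda=10^4\varepsilon/\eta^3$. We take $c$ small enough that $\lambda\le1$. In both constructions below, $T$ is the largest number of the form $2^L-1$ that is at most $1/(\lambda^2\theta)$, and $B=\lceil\log(TQ)\rceil$. In particular,
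\begin{equation}\label{budget}
\lambda T^{1/4}\le1,\qquad \lambda^2\theta T\le1 .
\end{equation}
We will have $d/3\le Q\le d+p$. By (\ref{dim}), the counter has dimension $\mathcal O(L(L+B))\le d/4$, the hypotheses of Lemma \ref{lem:chain} hold, and $2Te^{-Q}\le0.01$. The matrices $O_t$ are drawn with public coins. If the keys are not regular, Alice replaces $\Psi$ by $0$. Unused coordinates of the decision variable $X\in\R^d$ are ignored.

\emph{The term in $p$.} Suppose that $p>4d$. Take
\[
m=\lfloor d/4\rfloor,\qquad Q=p-d-1,\qquad \theta=\max\{\theta_0,(\lambda m)^{-1/2}\}.
\]
Let $X$ contain $(x,z)$. Give $S_A$ the inner function
\[
g(X)=\eta\,\big(\lambda^2E(x/\lambda),\ X,\ \lambda\Psi(z/\lambda)\big)\in\R\times\R^d\times\R^Q,
\]
and give $S_B$ the outer function defined by
\[
f(\eta a,\eta X,\eta y)=\eta^3\big(a+\lambda^2H(x/\lambda,z/\lambda,y/\lambda)\big).
\]
Then $h(X)=\eta^3\lambda^2h_1(X/\lambda)$ and $g(0)=0$. The last block of $g$ has second derivative at most $C\eta/(\lambda m\theta^2)\le C\eta$. By Lemma \ref{lem:regular} and (\ref{budget}), all other first and second derivatives of $f$ and $g$, and the gap $h(0)-\inf h$, are also at most $C\eta$. So Assumption \ref{ass:obj} holds with $\Lambda=1$ when $\eta$ is small. In this construction,
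\begin{equation}\label{TQ1}
TQ=\Omega\big(p\min\{\varepsilon^{-2},\sqrt d\,\varepsilon^{-3/2}\}\big).
\end{equation}

\emph{The term in $d$.} For any $p\ge1$, take $m=1$, $Q=\lfloor d/2\rfloor$ and $\theta=\theta_0$. Let $X$ contain $(x,z,y)$, and let every $f_j$ return the first coordinate of its argument. Apply the rescaling $\varphi\mapsto\eta^3\lambda^2\varphi(\cdot/\lambda)\mathbf e_1$ to the two functions
\[
E(x)+C_1\big(\nu(y-\Psi(z))-1\big)\qquad\text{and}\qquad H(x,z,y)-H(0).
\]
Give the results as inner functions to $S_A$ and $S_B$, respectively. Then $h(X)=\eta^3\lambda^2(h_2(X/\lambda)-h_2(0))$. Assumption \ref{ass:obj} again follows from Lemma \ref{lem:regular} and (\ref{budget}), and now
\begin{equation}\label{TQ2}
TQ=\Omega(d\varepsilon^{-2}).
\end{equation}

\emph{The simulation.} Suppose that the protocol sends at most $\mathcal C$ bits in expectation on every admissible instance. For $0\le i<\sep(\mathcal G)$, consider the cut between the agents within distance $i$ of $S_A$ and the others. These cuts have no edges in common. Alice and Bob choose one uniformly with public coins, so at most $\mathcal C/\sep(\mathcal G)$ bits cross it in expectation.

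Each party knows all the functions on its own side. They take turns running their agents until all are waiting or have finished, and then hand over the messages that cross the cut, labeled by their edges. This costs at most $C(1+\mathcal C\log(2n)/\sep(\mathcal G))$ bits in expectation. They abort if the cost would exceed $100$ times this bound.

By Markov's inequality, the output $\hat X$ of a fixed agent in $S_A$ satisfies $\|\nabla h(\hat X)\|\le10\varepsilon$ with probability at least $0.99$. In that case the gradient of $h_1$ or $h_2$ at $\hat X/\lambda$ has norm at most $10\varepsilon/(\eta^3\lambda)=10^{-3}$. If the keys are regular, Lemma \ref{lem:stationary} lets Alice read $\pi_T$ and announce it with $B$ more bits. The total error probability is at most $0.03$. Lemma \ref{lem:chain} gives
\[
C\Big(1+\frac{\mathcal C\log(2n)}{\sep(\mathcal G)}\Big)+B\ \ge\ c_0T\log M .
\]
Here $B\le c_0\log M$, $\log M=\Omega(Q)$, and $T$ is large when $c$ is small. Hence $\mathcal C=\Omega(\sep(\mathcal G)\,TQ/\log(2n))$.

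If $p>4d$, use the larger of (\ref{TQ1}) and (\ref{TQ2}). If $p\le4d$, then $\Bc\le5d\varepsilon^{-2}$ and (\ref{TQ2}) suffices. On a ring or a path, take $S_A$ and $S_B$ to be intervals at distance $\Omega(n)$. Each cut then has at most four directed edges, so the edge labels have constant length and the logarithm disappears.
\end{proof}

Apply Theorem \ref{thm:upper} with a small constant multiple of $\varepsilon$. In the range of Theorem \ref{thm:lower}, the optimal total number of bits is then $\Theta(\Bc(d,p,\varepsilon))$ on every fixed network. On a ring it lies between constant multiples of $n\Bc$ and $n\Bc\log n$, and so does the worst case over all networks with $n$ agents. We have not determined the dependence on $n$ for well-connected networks, or the optimal cost when (\ref{dim}) fails. Our optimality claim concerns bits; we prove no lower bound on the rate (\ref{rate}).

\section*{Appendix}

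\textbf{Proof of Lemma \ref{lem:track}}
\begin{proof}
Let $e_t$ be the vector in the statement. Then $\E\|e_0\|^2\le C/(nb_0)\le C\varepsilon^2$. By (\ref{storm}), $e_t-(1-\varepsilon)e_{t-1}$ is $1/n$ times the sum over $j\in S$ of
\[
\varepsilon\,(\Phi_{j,t}-\bar\Phi_j)(z_t)+(1-\varepsilon)\big[(\Phi_{j,t}-\bar\Phi_j)(z_t)-(\Phi_{j,t}-\bar\Phi_j)(z_{t-1})\big].
\]
Given everything that precedes the batch, these terms are independent and centered. Since $b_t\ge b\ge1/(n\varepsilon)$,
\[
\E\|e_t\|^2\le(1-\varepsilon)\E\|e_{t-1}\|^2+\frac{C\varepsilon^2(b_t/b)^2}{nb_t}
\le(1-\varepsilon)\E\|e_{t-1}\|^2+C\varepsilon^3\frac{b_t}b .
\]
Using $(1-\varepsilon)^q\le1/(1+q\varepsilon)$ and $q\varepsilon\le2$, we get
\[
\sum_{i=1}^t(1-\varepsilon)^{t-i}\frac{b_i}b\le\frac1\varepsilon+\frac q{1-(1-\varepsilon)^q}\le\frac2\varepsilon+q\le\frac4\varepsilon .
\]
Unrolling the recursion proves the lemma.
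\end{proof}

\textbf{Proof of Lemma \ref{lem:error}}
\begin{proof}
The three random maps satisfy the moment conditions of Lemma \ref{lem:track}. For $G_j$, use (d) and integrate (c) along a segment. For $\nabla F_j$, and for $\nabla G_j(x;\cdot)v$ on $\{\|v\|\le\Lambda\}$, use (a) and (c). The conditions on the increments are checked below. We will use that $\|x_t-x_{t-1}\|\le\varepsilon$ always, and that $\|\clip(a)-a^*\|\le2\|a-a^*\|$ whenever $\|a^*\|\le\Lambda$.

\emph{The Jacobian.} If $d\varepsilon\ge1$, then $J_t=0$ and $r=1$, and the claim follows from (c). Otherwise, let $s\le t$ be the last multiple of $dq$. The squared Frobenius norm of a $d\times p$ matrix is at most $d$ times its squared operator norm. Computing the variance in the Frobenius norm gives, for every $S$,
\begin{equation}\label{jac}
\E\Big\|\frac1n\sum_{j\in S}J_{j,s}-\nabla g_S(x_s)\Big\|^2\le\frac{d\Lambda^2}{nb}\le\Lambda^2r^2,
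\qquad \|\nabla g_S(x_t)-\nabla g_S(x_s)\|\le2\Lambda r,
\end{equation}
where the second bound uses (\ref{scales}). The call to $\AVG$ adds an error of at most $r$. This proves the bound on $J_t$.

\emph{The inner value.} Lemma \ref{lem:track} applies to $W^1$, because $x_t$ moves by at most $\varepsilon$. From now on let $s\le t$ be the last multiple of $q$. Then $\LL{y_s-g(x_s)}\le C\varepsilon$ and $y_t=y_s+J_s^\intercal(x_t-x_s)$. Taylor's formula and (\ref{scales}) give
\[
\LL{y_t-g(x_t)}\le C\varepsilon+q\varepsilon\LL{J_s-\nabla g(x_s)}+C(q\varepsilon)^2\le C\varepsilon .
\]
Hence $\LL{y_t-y_{t-1}}\le C\varepsilon$, and Lemma \ref{lem:track} applies to $W^2$.

\emph{The outer gradient.} Put $v_t^*=\nabla f(g(x_t))$ and $Z_s=\|\frac1n\sum_jW^2_{j,s}-v^*_s\|$. By the preceding step, $\LL{Z_s}\le C\varepsilon$. The error of $\AVG$ and the difference $\|v_t^*-v_s^*\|$ are at most $Cq\varepsilon$ on every sample path. Therefore
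\begin{equation}\label{vsplit}
\|v_t-v_t^*\|\le Cq\varepsilon+2Z_s .
\end{equation}
This proves the bound on $v_t$. It follows that $\LL{v_t-v_{t-1}}\le Cq\varepsilon$ if $q\mid t$, and this increment is zero otherwise. So Lemma \ref{lem:track} applies to $W^3$.

\emph{The direction.} Since $\|J_t\|\le\Lambda$, the vector $u_t$ is within $C\varepsilon$ in $L^2$ of $\nabla g(x_t)v_t+J_t(\nabla f(y_t)-v_t)$. We bound the two terms on the right of (\ref{identity}). The second is at most $C\|y_t-g(x_t)\|$. By (\ref{vsplit}) and $\|\nabla g(x_t)-J_t\|\le2\Lambda$, the first has $L^2$ norm at most
\[
Cq\varepsilon\LL{\nabla g(x_t)-J_t}+4\Lambda\LL{Z_s}\le Cq\varepsilon r+C\varepsilon\le C\varepsilon .\qedhere
\]
\end{proof}

\textbf{Proof of Lemma \ref{lem:bits}}
\begin{proof}
Fix a tree edge $e$. For an edge of the inward tree, let $S$ be the set of agents whose inputs pass through it. For an edge of the outward tree, let $S=[n]$. In a call $\AVG(w_j;\delta)$, both the encoded value and its copy are within $\delta$ of $\frac1n\sum_{j\in S}w_j$.

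Call the difference between the value and its reference the \emph{innovation}. By (\ref{code}) and Jensen's inequality, a sequence of calls costs $C\log(2n)$ expected bits per coordinate per call, provided that the expected norms of the innovations are at most $C\delta$ on average. We verify this for the calls with $t>0$.

For Jacobians, (\ref{jac}) shows that the value and the reference are both within $Cr$ of $\nabla g_S(x_t)$ in $L^2$. It also gives $\LL{J_e-\nabla g_S(x_t)}\le Cr$ at all times, a bound that is trivial if $d\varepsilon\ge1$.

For inner values, Lemma \ref{lem:track} shows that the innovation is within $C\varepsilon$ in $L^2$ of
\[
g_S(x_t)-g_S(x_{t-q})-J_e^\intercal(x_t-x_{t-q}).
\]
This vector has $L^2$ norm at most $Crq\varepsilon+C(q\varepsilon)^2\le C\varepsilon$.

For outer gradients, the innovation is within $Cq\varepsilon$ in $L^2$ of $\nabla f_S(y_t)-\nabla f_S(y_{t-q})$, which itself has $L^2$ norm at most $Cq\varepsilon$.

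For directions, the value and its copy are within $C\varepsilon$ in $L^2$ of
\[
\nabla g_S(x_t)v_t+J_t\big(\nabla f_S(y_t)-|S|v_t/n\big).
\]
All factors here are bounded by $\Lambda$. So the expected norm of the innovation is at most
\[
C\big(\varepsilon+\E\|y_t-y_{t-1}\|+\E\|v_t-v_{t-1}\|+\E\|J_t-J_{t-1}\|\big).
\]
By Lemma \ref{lem:error}, $v_t$ makes at most $T/q$ jumps, each of expected size at most $Cq\varepsilon$. If $d\varepsilon<1$, then $J_t$ makes at most $T/(dq)$ jumps, each of expected size at most $Cr\le Cdq\varepsilon$. The sum over $t$ is therefore at most $CT\varepsilon$.

The calls with $t>0$ transmit at most $Td+2pT/q+dp\,T/(dq)\le T(d+3pr)$ coordinates, so they satisfy the claimed bound. At $t=0$ all values have $L^2$ norm at most $C$, by (c)--(e). These calls cost $C(d+p)\log(2n/\varepsilon)$ bits, plus $Cdp\log(2n/r)$ bits if $d\varepsilon<1$. Both amounts are within the bound, since $1/\varepsilon\le Tr$, and since $d/r=r/\varepsilon\le Tr$ when $d\varepsilon<1$.
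\end{proof}

\textbf{Proof of Lemma \ref{lem:chain}}
\begin{proof}
We use the lower bound for unique disjointness \cite{KS,Raz}. It states that there is $c_1>0$ such that deciding whether two subsets of an $N$-element set are disjoint takes at least $c_1N$ bits, with public coins and error at most $1/3$, even if the sets are promised to share at most one element. Choose $c_0\le\min\{1/200,c_1/4\}$. Suppose that a protocol for the chain problem uses at most $S\le c_0T\log M\le c_02^B$ bits. We may assume that it stops within $S$ bits on all inputs, including those that violate the promise.

Draw all keys and tables independently and uniformly, and put $\mu_t=Y_t(A_t)$. Given the labels, draw the pairs $(\alpha(t,w),\beta(t,w))$ independently and uniformly subject to (\ref{promise}). Fix the coins so that the error under this distribution is at most $0.1$. Let $\Pi$ be the transcript, which includes the answer and takes at most $2^S$ values.

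\emph{Step 1: little is revealed about one of the keys.} Let $Z=(\mu,\alpha,\beta)$. Given $Z$, the pairs $(A_t,Y_t)$ are independent. By the chain rule for mutual information,
\[
S\ge I(A;\Pi\mid Z,Y)=\sum_tI(A_t;\Pi\mid Z,Y,A_{<t}).
\]
Fix $t$ whose term is at most $c_0\log M$, and put $W=(Z,A_{<t},(Y_i)_{i\ne t})$. Given $W$, the pair $(A_t,Y_t)$ has density $2^B\mathbf 1\{Y_t(A_t)=\mu_t\}$ with respect to the uniform distribution, and it is independent of $A_{>t}$. In particular $A_t$ is uniform, and $I(A_t;Y_t\mid W)\le MB-(M-1)B=B$. Hence
\begin{equation}\label{info}
I(A_t;\Pi\mid W)\le B+c_0\log M\le2c_0\log M .
\end{equation}
Given $W$, the keys $A_{>t}$ act as Alice's private coins. Thus the probability of a transcript $\tau$ on any pair $(A_t,Y_t)$ factors as $a_\tau(A_t)b_\tau(Y_t)$, with both factors in $[0,1]$. Discard the transcripts with $a_\tau\equiv0$, and put $\omega_\tau(A)=a_\tau(A)/\sum_{A'}a_\tau(A')$. Call a key $A$ \emph{heavy} for $\tau$ if $\omega_\tau(A)>M^{-1/2}$, and \emph{light} otherwise.

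There are at most $\sqrt M$ heavy keys. If $P$ is the probability that $A_t$ is heavy for $\Pi$, then the entropy of $A_t$ given $(W,\Pi)$ is at most $1+(1-P/2)\log M$. By (\ref{info}), $P\le4c_0+2/\log M\le6c_0<0.05$.

\emph{Step 2: the table $Y_t$ can be replaced.} In the \emph{modified experiment}, replace $Y_t$ by an independent uniform table. Keep everything else, including $\mu_t$, the labels, the colors and the desired answer $\pi_T$. Fix $W$ and $\tau$. For a uniform table $Y'$, the variable
\[
X_\tau(Y')=\sum_{A\text{ light}}\omega_\tau(A)\mathbf 1\{Y'(A)=\mu_t\}\in[0,1]
\]
has mean at most $2^{-B}$, and the squares of its weights sum to at most $M^{-1/2}$. By Hoeffding's inequality, it exceeds $1.1\cdot2^{-B}$ with probability at most $\delta=\exp(-4^{-B}\sqrt M/50)$. Let bars denote averages under the uniform distribution. In the original experiment,
\[
\Pr(\Pi=\tau,\ A_t\text{ light}\mid W)=2^B\,\bar a_\tau\,\E\big[b_\tau(Y')X_\tau(Y')\big]\le1.1\,\bar a_\tau\bar b_\tau+2^B\delta .
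\]
The product $\bar a_\tau\bar b_\tau$ is the probability of $\tau$ given $W$ in the modified experiment. Since $W$ determines $\pi_T$, we may sum over the transcripts that announce $\pi_T$ and then average over $W$. We have $2^{S+B}\delta\le0.01$, because $S+B\le2^{B+1}$ and $\sqrt M\ge2^{100B}$. So in the modified experiment the protocol announces $\pi_T$ with probability at least $(0.9-0.05-0.01)/1.1>3/4$.

\emph{Step 3: reduction from disjointness.} Let Alice and Bob hold sets $\mathcal A,\mathcal B\subseteq\{0,1\}^B$ with $|\mathcal A\cap\mathcal B|\le1$. They shift both sets by a public uniform string, so that a common element, if there is one, is uniform. This element will play the role of $\mu_t$. They draw all keys and tables publicly, independently and uniformly. For $i\in[T]$ they compute $o_i=\bigoplus_{l\le i,\,l\ne t}Y_l(A_l)$.

For $i<t$ they draw the colors publicly, with label $o_i$. For $i\ge t$, Alice colors $(i,w)$ with $1$ if $w\oplus o_i\in\mathcal A$, and with $2$ otherwise. Bob colors it with $1$ if $w\oplus o_i\in\mathcal B$, and with $3$ otherwise. For each $(i,w)$ they then apply an independent public uniform permutation of $[3]$ to both colors. An equal pair becomes a uniform equal pair, and an unequal pair becomes a uniform unequal pair.

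If the sets intersect, these inputs have exactly the distribution of the modified experiment. The answer of the protocol, added to $o_T$, is then the common element with probability greater than $3/4$. With two more bits the parties check whether this candidate lies in both sets, so they never err on disjoint sets. They have solved unique disjointness with $S+2\le3c_02^B<c_12^B$ bits, where we used $2^B\ge\log M\ge1/c_0$. This is a contradiction.
\end{proof}

\textbf{Proof of Lemma \ref{lem:regular}}
\begin{proof}
(a) For fixed $t$, the vectors $U_{t,A}$ are more than $1.2$ apart. Together with (\ref{disjoint}), this shows that near any point at most one term of the sum in (\ref{leaf}) is nonzero. That sum therefore lies in $[0,13]$. Since $\|\bar z_{t+1}-\bar z_t\|\le\sqrt3\,\theta$ and $\theta\ge100$,
\[
0\le P_{t+1}-P_t\le4\theta .
\]
By induction in (\ref{node}), the value of a node of height $k$ is a convex combination of the values of the leaves below it, plus a number in $[0,a_{k+1}]$. The node has $2^{k+1}$ leaves, and those on the right have values at least as large as those on the left. Hence $0\le\Delta_t\le2a_k+8\theta2^k$. Finally,
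\[
a_k=\tfrac32\,\theta2^k\sum_{i<k}2^{-i/4}\le10\,\theta2^k .
\]

(b) For a symbol of height $k$ we have $\|\nabla\xi_\sigma\|\le199$, $\|\nabla^2\xi_\sigma\|\le99/\nu(x^k)$ and $\xi_\sigma\le\nu(x^k)$. So the first two derivatives of $R_t$, $I_{t,w}$ and $P_t$ are bounded by $C$. The function $\gamma(\xi_\sigma/s_k-1)$ varies only where $\nu(x^k)\ge s_k$. Its gradient is therefore at most $C/s_k$ and its Hessian at most $C/s_k^2$, and the same holds for $\Gamma_t$.

It follows that the gradient of $E$ in block $k$ is at most $C2^{k/4}$. The Hessian of $E$ is block diagonal, with blocks of norm at most $C+C\theta2^k/s_k^2\le C$. Also $E\ge0$, and $E(0)=0$ because $\xi_\sigma(0)=-99$.

Consider the random walk from the root that turns right at node $t$ with probability $\Gamma_t$. Let $p_t$ and $p_t'$ be the probabilities of reaching node $t$ and leaf $t$. The $p_t$ of each height sum to $1$, and so do the $p'_t$. Differentiating (\ref{node}) and unrolling gives
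\begin{equation}\label{dV}
\nabla V_{\rm root}=\sum_{t=1}^Tp_t\big(\nabla R_t+\Delta_t\nabla\Gamma_t\big)+\sum_{t=1}^{T+1}p_t'\nabla P_t .
\end{equation}
The same formula for a subtree, together with (a), gives $\|\nabla V_t\|\le C2^{k(t)/4}$ and hence $\|\nabla\Delta_t\|\le C2^{k(t)/4}$. This bounds $\nabla H$. Only the leaves depend on $y$, so $\|\nabla_yH\|\le C$. Differentiating (\ref{node}) twice gives
\[
\nabla^2V_{\rm root}=\sum_tp_t\nabla^2R_t+\sum_tp'_t\nabla^2P_t
+\sum_tp_t\big(\Delta_t\nabla^2\Gamma_t+\nabla\Gamma_t\nabla\Delta_t^\intercal+\nabla\Delta_t\nabla\Gamma_t^\intercal\big).
\]
The first sum is block diagonal with bounded blocks. The second is a convex combination of bounded matrices. In the third, height $k$ contributes at most $C(\theta2^k/s_k^2+2^{k/4}/s_k)\le C2^{-k/2}$, which is summable. Thus $\|\nabla^2H\|\le C$.

For the gap, $V_{\rm root}\le2\theta(T+1)+13+a_L\le C\theta T$ everywhere. At the origin, $V_{\rm root}\ge P_1\ge2\theta-\nu(\bar z_1)\ge0$, and each $\nu(x^k)$ takes its minimum.

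(c) For fixed $z_0$, only the indices with $|z_0/\theta-t|\le0.3m$ contribute to (\ref{keymap}). They are at most $m$ consecutive integers, so their residues are distinct. This gives $\Psi(\bar z_t)=U_{t,A_t}$, and clearly $\Psi(0)=0$. With $\zeta=z/(m\theta)$ we can write
\[
\Psi(z)=m\,\mathbf U(\zeta_0)\,\big(\chi(\zeta'/2)\zeta'\big),\qquad
\mathbf U(\zeta_0)=\sum_t\chi\big(2(\zeta_0-t/m)\big)\,U_{t,A_t}\mathbf e_{i(t)}^\intercal .
\]
The nonzero columns of $\mathbf U$, $\mathbf U'$ and $\mathbf U''$ are bounded multiples of distinct keys from such a window. For regular keys, these three matrices thus have norm at most $C$. The map $\zeta'\mapsto\chi(\zeta'/2)\zeta'$ and its first two derivatives are also bounded by $C$. By the chain rule, $\|\nabla\Psi\|\le Cm/(m\theta)$ and $\|\nabla^2\Psi\|\le Cm/(m\theta)^2$.
\end{proof}

\textbf{Proof of Lemma \ref{lem:stationary}}
\begin{proof}
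In the case of $h_1$, put $y=\Psi(z)$. In the case of $h_2$, the gradient in $y$ and Lemma \ref{lem:regular}(b) give $C_1\|\nabla\nu(y-\Psi(z))\|\le C$. Fix $C_1$ so large that this forces $\|y-\Psi(z)\|\le1/4$. In both cases, the gradient of the objective in $z$ differs from $\nabla_zH$ by at most $C(1+C_1)/\theta$. So if $\theta_0$ is large, then $\|\nabla\Psi\|\le1/4$ everywhere, and at the given point
\begin{equation}\label{three}
\|\nabla_x(E+H)\|\le10^{-3},\qquad \|\nabla_zH\|\le\tfrac12,\qquad \|y-\Psi(z)\|\le\tfrac14 .
\end{equation}

Let $\sigma=(t,w,c)$ be a symbol of height $k$ with $\xi_\sigma\ge0$. Write $\partial_\sigma$ for the derivative along $u_\sigma$ in block $k$. Then $\partial_\sigma\xi_\sigma\ge1$ and $\partial_\sigma\nu(x^k)/2\in[0.495,0.5]$. By (\ref{disjoint}), no other $\xi_{\sigma'}$ contributes to $\partial_\sigma E$ or to $\partial_\sigma V_{\rm root}$.

The factor $I_{t,w}$ does not contribute to (\ref{dV}) either. Its derivative vanishes unless $0<\xi_{t,w}<1$, and in that case $\Gamma_t=0$ and $p'_{t+1}=0$. So the leaves contribute only through the factors $\psi$. Their contribution is a combination of inner products $\langle u_{\sigma'},u_\sigma\rangle$ with nonnegative weights of total at most $1$. We denote it by $\ell_\sigma$, and note that $\ell_\sigma\in[-0.1,1]$.

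\emph{Step 1: forbidden symbols have $\xi_\sigma<1$.} Suppose that $\sigma$ is forbidden and $\xi_\sigma\ge0$. By Lemma \ref{lem:regular}(a), the derivative of the $\gamma$ term of $E$ is at least $p_t\Delta_t\partial_\sigma\Gamma_t$. Half of the derivative of the term $2\rho_k$ is at least $p_t\partial_\sigma R_t$. Therefore
\begin{equation}\label{forb}
\partial_\sigma(E+H)\ge0.495+\rho_k'(\xi_\sigma)-\ell_\sigma .
\end{equation}
If $1\le\xi_\sigma\le2s_k$, the right side is at least $0.495$. If $\xi_\sigma>2s_k$, then $\langle u_\sigma,x^k\rangle\ge\xi_\sigma>11$, where $\psi'$ vanishes. Then $u_\sigma$ itself has weight zero in $\ell_\sigma$, so $\ell_\sigma\le0.1$ and the right side is at least $0.395$. Both cases contradict (\ref{three}). Hence $\xi_\sigma<1$.

By (\ref{promise}), all of Bob's symbols with $w\ne\pi_t$ are forbidden. Writing $\xi_t=\xi_{t,\pi_t}$, we conclude that $\Gamma_t=\gamma(\xi_t/s_{k(t)}-1)$ near the point.

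\emph{Step 2: the walk is deterministic.} Suppose that $p_t=1$ and $\xi_t\in[1,2s_{k(t)}]$. The symbol $\sigma=(t,\pi_t,\beta(t,\pi_t))$ is not forbidden, so $\partial_\sigma E=0$. Since $\Delta_t\ge0$, formula (\ref{dV}) gives
\[
\partial_\sigma(E+H)\le0.5-1+0.1,
\]
contrary to (\ref{three}). So at a node with $p_t=1$, either $\xi_t<1$ and $\Gamma_t=0$, or $\xi_t>2s_{k(t)}$ and $\Gamma_t=1$. In both cases $\nabla\Gamma_t=0$. By induction from the root, the walk reaches a single leaf $t$ with probability $1$.

If $t=T+1$, the walk turned right at node $T$, so $\xi_T>0$ as claimed. Suppose from now on that $t\le T$. The walk turned left at node $t$, so
\begin{equation}\label{left}
\xi_t<1 .
\end{equation}
Also $I_{t-1,\pi_{t-1}}=1$ near the point. This holds by definition if $t=1$, and because the walk turned right at node $t-1$ otherwise.

\emph{Step 3: the correct key is displayed.} By (\ref{dV}), $\nabla_zH=\nabla\nu(z-\bar z_t)$, so (\ref{three}) gives $\|z-\bar z_t\|\le1$. Hence
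\[
\|y-U_{t,A_t}\|\le\|y-\Psi(z)\|+\|\Psi(z)-\Psi(\bar z_t)\|\le\tfrac12 .
\]
Put $k=k(t)$ and $u=u_{t,\pi_t}$. As a function of $x$ near the point, the sum in (\ref{leaf}) is now exactly $\psi(\langle u,x^k\rangle)$. Any forbidden symbol $\sigma$ with $\xi_\sigma\ge0$ would thus have $\ell_\sigma\le0.1$, and (\ref{forb}) would contradict (\ref{three}). So all forbidden symbols have $\xi_\sigma<0$. The gradient of $E+H$ in block $k$ is therefore the gradient of
\[
\tfrac12\nu(x^k)-\rho_k(\xi_t)-\psi(\langle u,x^k\rangle).
\]

\emph{Step 4: the counter must advance.} Write $x^k=au+x^\perp$ with $x^\perp\perp u$, and $\nu=\nu(x^k)$. The component of this gradient orthogonal to $u$ is $(\frac12+99\rho_k'(\xi_t))x^\perp/\nu$. By (\ref{three}), $\|x^\perp\|\le0.002\,\nu$. In particular, $\nu\le2|a|$ if $|a|\ge1$.

The component along $u$ is at most $a/(2\nu)-\psi'(a)$. This is at most $-1/4$ for $a<-1$, and at most $-1/2$ for $-1\le a\le10$. So (\ref{three}) forces $a>10$. Then $\|x^\perp\|\le0.004\,a$ and $\nu\le a+(1+\|x^\perp\|^2)/(2a)$, which gives
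\[
\xi_t=100a-99\nu\ge a-\frac{99\big(1+(0.004\,a)^2\big)}{2a}>5 .
\]
This contradicts (\ref{left}). Hence $t=T+1$, and the lemma follows.
\end{proof}

\end{document}
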